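\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\eff}{\mathtt{eff}}
\newcommand{\cC}{\mathcal{C}}

\title{\bf A Short Derivation of the Revenue-Optimal\\ Efficient Mechanism for General Type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prasad, Balcan, and Sandholm described the revenue-optimal efficient, incentive compatible, and individually rational mechanism for arbitrary type spaces by two linear programs, one indexed by allocations and the other by connected components. We give a short, self-contained proof of both descriptions. The setting is theirs: quasilinear agents, finitely many allocations, and a fixed tie-breaking rule. We make explicit that optimal welfare must be bounded below in each agent's type, as it is when values are nonnegative; otherwise no such mechanism exists. The proof takes the pointwise supremum of all feasible pricing rules and checks that it is feasible. It needs no network flows, no linear programming duality, and no revenue equivalence theorem.
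\end{abstract}

\section{Introduction}

An efficient mechanism chooses the outcome of greatest total value and uses payments to make self-interested agents report their values truthfully. Such mechanisms guide the design of markets from spectrum sales~\cite{Cramton} to procurement~\cite{Sandholm}. Once the outcome rule is fixed, what remains for the designer to choose is the prices.

This paper concerns how high those prices can be. The answer depends on the \emph{type spaces}, which record what the designer knows in advance about the agents' values. If they are connected, the optimum is the \emph{weakest-type (WT)} mechanism~\cite{KP,BPS}, a refinement of the Vickrey--Clarke--Groves mechanism~\cite{Vickrey,Clarke,Groves}. Disjunctive knowledge and discrete bids make type spaces disconnected, and then WT can be beaten. Prasad, Balcan, and Sandholm~\cite{PBS} found the optimum in general. Their proof restricts the form of the prices using the uniqueness of Groves mechanisms on connected sets, writes a linear program, and recognizes it as the dual of a minimum-cost flow problem.

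We show that their result follows from one elementary observation. Every incentive or participation constraint bounds a single payment from above, by a constant or by another payment plus a constant. Constraints of this shape survive pointwise suprema. The supremum of all feasible pricing rules is therefore feasible, and it is optimal by definition.

\subsection{Our Contributions}

Our contribution is a proof; the characterizations are due to~\cite{PBS}. Section~\ref{sec:model} states the model and its assumptions: finitely many allocations, fixed tie-breaking, and welfare bounded below in each agent's type. Section~\ref{sec:idea} shows the idea on two types. Section~\ref{sec:main} proves the supremum lemma. Section~\ref{sec:allocation} deduces the main theorem of~\cite{PBS} (Theorem~4.3 there), and Section~\ref{sec:component} deduces its connected-component version (Theorem~4.6 there). Their descriptions of all feasible pricing rules (Theorems~4.2 and~4.5) come out of the same lines. No outside result on mechanisms or optimization is used.

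The argument also allows infinitely many connected components, if the maximizer of the linear program is replaced by its greatest feasible vector. This covers unbounded grids of discrete bids, which the component-wise theorem of~\cite{PBS} excludes. Section~\ref{sec:paths} recovers the shortest-path formula as a consequence of the theorems.

\subsection{Related Work}

\paragraph{Optimal Payments via Paths} Path lengths have been used to study incentive compatibility since Rochet~\cite{Rochet}; see Vohra~\cite{Vohra}. Kos and Messner~\cite{KM} use them to describe extremal transfers on arbitrary type spaces, and they also treat participation constraints. The closest result to that of~\cite{PBS} is by Kinoshita, Osogami, and Miyaguchi~\cite{KOM}, who obtain the optimal efficient mechanism for finite product type spaces. They build a graph on the types, exclude negative cycles, verify that its distances are feasible prices, and prove optimality by summing along a shortest path. They then contract types that share an allocation. In our proof there is no candidate to construct and no separate optimality argument, and the number of types plays no role.

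\paragraph{Greatest Elements} The supremum argument is classical. It is the one in Tarski's fixed point theorem~\cite{Tarski}, and Cottle and Veinott~\cite{CV} study polyhedra with a least element in general. In mechanism design, Crowell and Tran~\cite{CT} note that the incentive compatible prices of a finite-valued outcome rule form both a max-plus and a min-plus polytope, so that they are closed under maxima. We claim neither this closure property nor the existence of a largest pricing rule as new. Our point is that closure can replace the flow theory in both characterizations of~\cite{PBS}.

\paragraph{Revenue Equivalence} That equal allocations carry equal prices is the taxation principle. That prices on a connected type space are determined up to a constant when there are finitely many outcomes is also known~\cite{CO,Nisan}, and descends from Green and Laffont~\cite{GL} and Holmstr\"om~\cite{Holmstrom}. We prove what we need of both facts. The second enters only in Section~\ref{sec:component}, through the standard Lipschitz estimate for incentive compatible mechanisms.

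\section{Problem Formulation and Mechanism Design Background}\label{sec:model}

Let $\Gamma$ be a finite set of allocations. Each agent $i=1,\dots,n$ has a type $v_i\in\R^\Gamma$, and her utility from allocation $\alpha$ at price $p$ is $v_i(\alpha)-p$.

\paragraph{Type Spaces} The profile $\bv=(v_1,\dots,v_n)$ is known to lie in an arbitrary nonempty set $\bTheta\subseteq(\R^\Gamma)^n$. Write $\Theta_i(\bv_{-i})=\{v_i:(v_i,\bv_{-i})\in\bTheta\}$. We consider only those $\bv_{-i}$ for which this set is nonempty.

\paragraph{Efficiency, Incentive Compatibility, and Individual Rationality} Let $w(\bv)=\max_{\alpha\in\Gamma}\sum_j v_j(\alpha)$, and let $\alpha^{\eff}(\bv)$ be the maximizer chosen by a fixed tie-breaking rule. The mechanism implements $\alpha^{\eff}(\bv)$ and charges according to a pricing rule $\bp=(p_1,\dots,p_n)$, where $p_i:\bTheta\to\R$. The rule is \emph{incentive compatible (IC)} if
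\[
v_i(\alpha^{\eff}(\bv))-p_i(\bv)\ \ge\ v_i(\alpha^{\eff}(v_i',\bv_{-i}))-p_i(v_i',\bv_{-i})
\]
for all $i$, all $\bv\in\bTheta$, and all $v_i'\in\Theta_i(\bv_{-i})$. It is \emph{individually rational (IR)} if the left side is always nonnegative. An IC and IR rule is the \emph{unique revenue-optimal} rule if, compared with any other IC and IR rule, its revenue $\sum_i p_i(\bv)$ is at least as large at every profile and strictly larger at some profile.

\paragraph{Weakest Types} We assume throughout that
\begin{equation}\label{eq:bounded}
\inf_{v_i\in\Theta_i(\bv_{-i})}w(v_i,\bv_{-i})>-\infty\qquad\text{for all $i$ and $\bv_{-i}$.}
\end{equation}
The WT mechanism charges agent $i$ this infimum minus $\sum_{j\ne i}v_j(\alpha^{\eff}(\bv))$, so \eqref{eq:bounded} says that WT is well defined. It is implicit in~\cite{PBS}, where WT serves as a feasible solution. It costs no generality: we show in Section~\ref{sec:allocation} that no IC and IR rule exists without it.

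\section{Example Illustrating the Supremum Argument}\label{sec:idea}

We borrow two types from an example in~\cite[Section~4.3]{PBS}. Items $A$ and $B$ are for sale. Bidder~2 wants only $B$ and values it at $3$. Bidder~3 wants only $A$ and values it at $1$. Bidder~1 has unit demand, and her values for $(A,B)$ are either $(4,5)$ or $(1,4)$. Efficiency gives $A$ to the first type and $B$ to the second. If these types pay $x$ and $y$, the IR and IC constraints are
\[
x\le 4,\qquad y\le 4,\qquad x\le y-1,\qquad y\le x+3.
\]
WT charges $(x,y)=(2,4)$. The prices $(2.5,3.5)$ are also feasible, and neither pair dominates the other. The designer does not have to choose between them. Raising one price only relaxes the upper bounds on the other, so the coordinatewise maximum $(2.5,4)$ is feasible too. The maximum of all feasible pairs is the optimum $(3,4)$.

\section{Characterization of the Optimal Efficient Mechanism}\label{sec:main}

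Each payment $p_i(\bv)$ is constrained only by the other payments of agent $i$ at the same $\bv_{-i}$. We may therefore treat each pair $(i,\bv_{-i})$ separately. Fix one, and abbreviate
\[
T=\Theta_i(\bv_{-i}),\qquad a(t)=\alpha^{\eff}(t,\bv_{-i}),\qquad w(t)=w(t,\bv_{-i}).
\]
The welfare lost by choosing $\beta$ when agent $i$ has type $t$ is
\[
r(t,\beta)=w(t)-\Big[t(\beta)+\sum_{j\ne i}v_j(\beta)\Big].
\]
By efficiency, $r\ge0$ and $r(t,a(t))=0$. Any payments can be written as
\begin{equation}\label{eq:price}
p_i(t,\bv_{-i})=h(t)-\sum_{j\ne i}v_j(a(t))
\end{equation}
for a unique function $h:T\to\R$. Type $t$ then obtains utility $w(t)-r(t,a(t'))-h(t')$ by reporting $t'$. So IR and IC say exactly that
\begin{equation}\label{eq:star}\tag{$*$}
h(t)\le w(t)\qquad\text{and}\qquad h(t)\le h(t')+r(t,a(t'))\qquad\text{for all }t,t'\in T.
\end{equation}

\begin{lemma}\label{lem:sup}
System~\eqref{eq:star} has a pointwise greatest solution $h^*$.
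\end{lemma}

\begin{proof}
The constant $\inf_T w$ is a solution, by \eqref{eq:bounded} and $r\ge 0$. Let $h^*$ be the pointwise supremum of all solutions. Each is at most $w$, so $h^*$ is real-valued and $h^*\le w$. Each solution $h$ also satisfies
\[
h(t)\le h(t')+r(t,a(t'))\le h^*(t')+r(t,a(t')).
\]
Taking the supremum over $h$ on the left shows that $h^*$ is a solution.
\end{proof}

Let $\bp^*$ be the rule that uses $h^*$ in \eqref{eq:price} for every $(i,\bv_{-i})$. It is IC and IR, and any IC and IR rule $\bp$ has $p_i(\bv)\le p_i^*(\bv)$ for all $i$ and $\bv$. Thus $\bp$ never earns more than $\bp^*$, and it earns less wherever the two differ. So \emph{$\bp^*$ is the unique revenue-optimal rule}. It remains to write \eqref{eq:star} in the two sets of coordinates used in~\cite{PBS}.

\subsection{Allocational Characterization}\label{sec:allocation}

For $\alpha\in a(T)$, let $T^\alpha=\{t\in T:a(t)=\alpha\}$. An \emph{allocation-wise Groves mechanism} is a rule \eqref{eq:price} in which $h(t)=h^{a(t)}$ for some vector $(h^\alpha)_{\alpha\in a(T)}$.\footnote{An allocation outside $a(T)$ affects no payment, and its variable would have no upper bound. Such variables must be left out of the objective, as they are in the example of~\cite[Section~4.3]{PBS}.} The constraints of~\cite{PBS} are
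\begin{equation}\label{eq:alloc}\tag{Constr.-$\Gamma$}
h^\alpha\le\inf_{t\in T^\alpha}w(t),\qquad h^\alpha-h^\beta\le\inf_{t\in T^\alpha}r(t,\beta)\qquad\text{for all }\alpha,\beta\in a(T).
\end{equation}

\begin{theorem}[{\cite[Theorems~4.2 and~4.3]{PBS}}]\label{thm:alloc}
Let $\Gamma$ be finite, fix the tie-breaking rule, and assume~\eqref{eq:bounded}. The IC and IR rules are exactly the allocation-wise Groves mechanisms that satisfy \eqref{eq:alloc} for every $(i,\bv_{-i})$. For each such pair, $\sum_\alpha h^\alpha$ has a unique maximizer subject to~\eqref{eq:alloc}, and these maximizers define the unique revenue-optimal rule.
\end{theorem}

\begin{proof}
If $a(t)=a(t')$, then $r(t,a(t'))=r(t',a(t))=0$, and \eqref{eq:star} forces $h(t)=h(t')$. So every solution of \eqref{eq:star} has the form $h(t)=h^{a(t)}$. For a function of this form, \eqref{eq:star} is the same as \eqref{eq:alloc}, because a number is at most an infimum exactly when it is at most every term. The feasible vectors are therefore the solutions of~\eqref{eq:star}. By Lemma~\ref{lem:sup}, the vector of $h^*$ is coordinatewise greatest among them, so its sum is strictly larger than that of any other.
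\end{proof}

This completes the proof of the main theorem.

\medskip\noindent\emph{Remark.} The first step of the proof does not use \eqref{eq:bounded}, and it shows that any solution $h$ takes finitely many values. Hence $\inf_T w\ge\min_T h>-\infty$ whenever a solution exists. This is why \eqref{eq:bounded} is necessary.

\subsection{Connected-Component Characterization}\label{sec:component}

Let $\cC$ be the set of connected components of $T$. A \emph{component-wise Groves mechanism} is a rule \eqref{eq:price} in which $h$ takes a single value $h^C$ on each $C\in\cC$. The constraints of~\cite{PBS} are now
\begin{equation}\label{eq:comp}\tag{Constr.-$\cC$}
h^C\le\inf_{t\in C}w(t),\qquad h^C-h^D\le\inf_{t\in C,\ t'\in D}r(t,a(t'))\qquad\text{for all }C,D\in\cC.
\end{equation}

\begin{theorem}[{\cite[Theorems~4.5 and~4.6]{PBS} for finite $\cC$}]\label{thm:comp}
Under the assumptions of Theorem~\ref{thm:alloc}, the IC and IR rules are exactly the component-wise Groves mechanisms that satisfy \eqref{eq:comp} for every $(i,\bv_{-i})$. For each such pair, \eqref{eq:comp} has a coordinatewise greatest solution, and these solutions define the unique revenue-optimal rule. When $\cC$ is finite, the greatest solution is the unique maximizer of $\sum_C h^C$.
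\end{theorem}

\begin{proof}
Let $h$ solve \eqref{eq:star}. Since $r\ge0$,
\[
|h(t)-h(t')|\le r(t,a(t'))+r(t',a(t))=(t-t')(a(t))-(t-t')(a(t'))\le2\|t-t'\|_\infty .
\]
So $h$ is continuous. By the first step in the proof of Theorem~\ref{thm:alloc}, it takes at most $|\Gamma|$ values. Hence it is constant on each component. For a function that is constant on components, \eqref{eq:star} is the same as \eqref{eq:comp}. The feasible vectors are therefore again the solutions of \eqref{eq:star}, and the vector of $h^*$ is the greatest. For finite $\cC$ it alone maximizes the sum.
\end{proof}

If $T$ is connected, \eqref{eq:comp} reduces to $h^T\le\inf_T w$. This recovers the optimality of WT on connected type spaces~\cite{KP,BPS}.

\subsection{Shortest Paths and the Example}\label{sec:paths}

The network description in~\cite{PBS} was not needed above, but it follows quickly by the standard argument. Both constraint systems have the form
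\[
h^C\le c(s,C),\qquad h^C-h^D\le c(D,C),
\]
where $C$ and $D$ range over the allocation cells $T^\alpha$ or over the components, and $s$ is an extra symbol. Regard these as the vertices of a directed graph with source $s$ and edge costs $c$.

\begin{corollary}\label{cor:paths}
Under the assumptions of Theorem~\ref{thm:alloc}, in either graph the value of $h^*$ on $C$ is the infimum $d(C)$ of the costs of walks from $s$ to $C$. If the graph is finite, a path attains it.
\end{corollary}

\begin{proof}
Adding the constraints along a walk shows $h^*\le d$, so $d$ is real-valued. Also $d(C)\le c(s,C)$ and $d(C)\le d(D)+c(D,C)$. Thus $d$ is feasible, and $d\le h^*$. Edges not leaving $s$ have nonnegative cost, so deleting a cycle never makes a walk more expensive. A finite graph has only finitely many paths.
\end{proof}

In the example of Section~\ref{sec:idea}, the types winning $A$ and $B$ have welfare $7$ and $5$, and each loses $1$ unit of welfare under the other's allocation. The constraints are $h^A\le7$, $h^B\le5$, and $|h^A-h^B|\le1$. Their greatest solution is $(h^A,h^B)=(6,5)$, reached by the paths $s\to B\to A$ and $s\to B$. Subtracting the other bidders' values, $3$ and $1$, gives the prices $(3,4)$.

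\section{Conclusions and Future Research}

The optimal efficient mechanism exists and is unique because the IC and IR constraints are preserved by suprema. The two linear programs of~\cite{PBS} are the single system \eqref{eq:star}, written over two partitions on whose cells every solution is constant.

Two questions lie outside this argument. The first is computational: evaluating the infima in the constraints depends on how the type spaces are represented. The second concerns ties. We followed~\cite{PBS} in fixing the tie-breaking rule, but on disconnected type spaces that choice can change the optimal revenue~\cite[Example~1]{KOM}. Lemma~\ref{lem:sup} compares prices only for a common allocation rule, so choosing among efficient allocation rules calls for other ideas.

\begin{thebibliography}{99}\small

\bibitem{BPS} M.-F. Balcan, S. Prasad, and T. Sandholm. Bicriteria multidimensional mechanism design with side information. In \emph{NeurIPS}, 2023.

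\bibitem{CO} K.-S. Chung and W. Olszewski. A non-differentiable approach to revenue equivalence. \emph{Theoretical Economics}, 2(4):469--487, 2007.

\bibitem{Clarke} E. H. Clarke. Multipart pricing of public goods. \emph{Public Choice}, 11:17--33, 1971.

\bibitem{CV} R. W. Cottle and A. F. Veinott, Jr. Polyhedral sets having a least element. \emph{Mathematical Programming}, 3:238--249, 1972.

\bibitem{Cramton} P. Cramton. Spectrum auction design. \emph{Review of Industrial Organization}, 42:161--190, 2013.

\bibitem{CT} R. A. Crowell and N. M. Tran. Tropical geometry and mechanism design. arXiv:1606.04880, 2016 (revised 2018).

\bibitem{GL} J. Green and J.-J. Laffont. Characterization of satisfactory mechanisms for the revelation of preferences for public goods. \emph{Econometrica}, 45:427--438, 1977.

\bibitem{Groves} T. Groves. Incentives in teams. \emph{Econometrica}, 41:617--631, 1973.

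\bibitem{Holmstrom} B. Holmstr\"om. Groves' scheme on restricted domains. \emph{Econometrica}, 47(5):1137--1144, 1979.

\bibitem{KOM} H. Kinoshita, T. Osogami, and K. Miyaguchi. Socially efficient mechanism on the minimum budget. arXiv:2407.18515, 2024.

\bibitem{KM} N. Kos and M. Messner. Extremal incentive compatible transfers. \emph{Journal of Economic Theory}, 148(1):134--164, 2013.

\bibitem{KP} V. Krishna and M. Perry. Efficient mechanism design. SSRN 64934, 1998.

\bibitem{Nisan} N. Nisan. Introduction to mechanism design (for computer scientists). In \emph{Algorithmic Game Theory}, chapter~9. Cambridge University Press, 2007.

\bibitem{PBS} S. Prasad, M.-F. Balcan, and T. Sandholm. Revenue-optimal efficient mechanism design with general type spaces. arXiv:2505.13687, 2025.

\bibitem{Rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16(2):191--200, 1987.

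\bibitem{Sandholm} T. Sandholm. Very-large-scale generalized combinatorial multi-attribute auctions: Lessons from conducting \$60 billion of sourcing. In \emph{Handbook of Market Design}. Oxford University Press, 2013.

\bibitem{Tarski} A. Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics}, 5(2):285--309, 1955.

\bibitem{Vickrey} W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16(1):8--37, 1961.

\bibitem{Vohra} R. V. Vohra. \emph{Mechanism Design: A Linear Programming Approach}. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
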